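# Locality and Stability Remove the Curse of Dimensionality in Operator Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** General Lipschitz operators cannot be learned at an algebraic rate. Known exceptions among PDE solution operators rest on solution formulas, holomorphy, or a convergent scheme for the equation at hand. We show that well-posedness is enough. For any smooth PDE system, of any type, with regular solutions that are Hölder stable with exponent above $1/2$, the solution operator on a star-shaped input set is uniformly approximated by ReLU networks of polynomial size. Least squares over fully connected networks learns it at an algebraic rate in the supremum norm, without knowing the equation and without a noise floor. The exponent approaches the parametric one as smoothness grows. The threshold $1/2$ is sharp if injective one-way functions exist. For sample complexity, no equation is needed at all: every stable local evolution of order $k$ is learnable at an algebraic rate if its trajectories have more than $k$ derivatives. We disprove the endpoint case for $k=1$.

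## 1 Introduction

Operator learning fits the map from the data of a partial differential equation (PDE) to its solution, using examples. Functions are encoded as vectors, and a deep network is trained between the encodings. The input dimension must grow as the target error shrinks. For general Lipschitz operators this forces superpolynomial network size [16] and sample size [2, 13]. This is the *curse of dimensionality* (CoD) of operator learning.

Chen, Wang and Yang [9] showed that networks lessen the CoD when the inputs lie on a low-dimensional manifold, or when the operator is a short composition of linear maps and functions of few variables. They obtain the latter structure from solution formulas, for three linear equations and for the viscous Burgers equation. Their bounds in Banach norms contain a noise term that does not decay. Most PDEs have no solution formula, so the question behind their work remains:

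*Which property of a PDE makes its solution operator learnable?*

Identifying relevant classes with algebraic sample complexity is listed as an open challenge in the survey [7]. There have been two main approaches. One assumes that the operator is holomorphic [1, 20]. The other emulates a numerical method, such as a spectral scheme [14], the method of characteristics [16], or Picard iteration [22]. The result closest to ours is due to Chandramoorthy, Sanz-Alonso and Waniorek [8], who prove polynomial sample complexity for dissipative evolutions that admit a stable and accurate spectral discretization. Neural approximation of convex monotone semigroups is studied in [5].

### 1.1 Contributions

- **Well-posedness gives small networks.** Theorem 1 assumes regularity and a stability estimate for the continuous problem. It assumes no type of equation, no stable discretization, and no solvability of the linearized problem. The size is $O(\varepsilon^{-\kappa/r})$, where $r$ is the smoothness and $\kappa$ does not depend on $r$.
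- **Least squares learns all these operators.** For the fully connected architecture of [9], Theorem 2 gives squared error $n^{-1+O(1/r)}$ in the supremum norm, for every input distribution.
- **The stability threshold is sharp.** At exponent $1/2$, the same network bound would invert one-way functions (Theorem 3).
- **Locality can replace the equation.** Theorem 4 gives algebraic rates for all stable local evolutions whose regularity exceeds their order. Theorem 5 shows that the CoD can return at equality.

Several ingredients have precedents. Bounding errors by residuals through continuous stability is the basis of [6, 19]. The exponent $1/2$ occurs in the local convergence theory of Landweber iteration [11]. Newton continuation is classical, and repairing bit extraction by a median of shifted copies follows [18]. Theorem 4 is inspired by the axiomatic derivation of PDEs in [3]. The main step here replaces each Newton equation by a linear feasibility problem. The true solution shows that it is feasible, and stability shows that every feasible point is accurate.

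### 1.2 Organization

Section 2 states the assumptions and results. Section 3 verifies the assumptions for several PDEs, and Section 4 discusses limitations. The theorems are proved in the appendix.

## 2 Problem setup and main results

**Notations.** Let $\Omega=\mathbb T^{d_1}\times[0,1]^{d_2}$ and $d=d_1+d_2$. Time, if present, is one of the coordinates. A *face* is obtained by fixing some coordinates, possibly none, at $0$ or $1$. The jet of $w$ is $J^kw=(\partial^\alpha w)_{|\alpha|\le k}$, and $\|w\|_{C^k}$ is the supremum of its absolute entries.

### 2.1 Operator learning and loss functions

The input $a$ and the unknown $w$ are functions on $\Omega$ with at most $m$ components. A PDE problem consists of scalar equations on faces $\Gamma_i$:
$$F_i\big(x,J^ka(x),J^kw(x)\big)=0\quad\text{for }x\in\Gamma_i,\qquad i=1,\dots,q. \tag{1}$$
This form includes initial conditions, boundary conditions and constraints. Write $\operatorname{res}(a,w)$ for the largest absolute value of the left sides of (1).

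Fix an integer $r\ge2$, put $s=k+r$, and let $K,M\ge1$.

**Assumption 1 (Regularity).** Each $F_i$ has $C^r$ norm at most $K$. The input set $\mathcal A$ is star-shaped about some $a_*\in\mathcal A$. The solution map $\Phi$ is continuous on $\mathcal A$ in the $C^k$ norms, and for $a\in\mathcal A$,
$$\operatorname{res}(a,\Phi(a))=0,\qquad \|a\|_{C^s}\le M,\qquad\|\Phi(a)\|_{C^s}\le M.$$

**Assumption 2 (Stability with exponent $\theta\le1$).** If $a\in\mathcal A$, $\|w\|_{C^s}\le C_0M$ and $\|w-\Phi(a)\|_{C^k}\le1/K$, then
$$\|w-\Phi(a)\|_{C^k}\le K\operatorname{res}(a,w)^\theta .$$

The constant $C_0=C_0(d,s)$ is fixed in Appendix A.1. Only the values of $F_i$ near the jets of exact solutions matter, so unbounded nonlinearities can be cut off. Lemma 1 below shows that Lipschitz stability with any fixed loss of derivatives gives $\theta>1/2$ once $r$ is large.

The target $\Psi(a)$ is a component of $\Phi(a)$ restricted to a face, for example the final time. We observe
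$$(a_i,v_i),\qquad v_i=\Psi(a_i)+\zeta_i,\qquad i=1,\dots,n,$$
where the $a_i$ are independent with an arbitrary law $\gamma$ on $\mathcal A$.

**Assumption 3 (Noise).** The $\zeta_i$ are i.i.d. continuous random functions, independent of the inputs. They have mean zero at every point, and $\|\zeta_i\|_\infty\le\sigma$.

The encoders $E_{\mathcal X},E_{\mathcal Y}$ record $d_{\mathcal X},d_{\mathcal Y}$ values on uniform grids. The decoder $D_{\mathcal Y}$ is piecewise polynomial interpolation. Let $\mathcal F_{\rm NN}(N)$ consist of all vectors of $d_{\mathcal Y}$ ReLU networks, each with depth and width at most $N$ and values in $[-M,M]$. As in [9], take a measurable minimizer
$$\widehat f\in\operatorname*{argmin}_{f\in\mathcal F_{\rm NN}(N)}\frac1n\sum_{i=1}^n\|f(E_{\mathcal X}a_i)-E_{\mathcal Y}v_i\|_2^2,\qquad\widehat\Psi=D_{\mathcal Y}\circ\widehat f\circ E_{\mathcal X}. \tag{2}$$
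The generalization error of an estimator is
$$\mathcal E_{\rm gen}=\mathbb E\,\mathbb E_{a\sim\gamma}\|\widehat\Psi(a)-\Psi(a)\|_\infty^2 .$$

### 2.2 Main results

**Theorem 1.** *Suppose Assumptions 1 and 2 hold with $\theta>1/2$. For each $\varepsilon\in(0,1)$ there are an integer*
$$N\le C(KM)^C\varepsilon^{-\kappa/r}$$
*and a grid encoder with $d_{\mathcal X}\le N$ such that the following holds. For every $y\in\Omega$ and every component $j$, some ReLU network $f$, with depth and width at most $N$ and weights bounded by $2^N$, satisfies*
$$\sup_{a\in\mathcal A}|f(E_{\mathcal X}a)-\Phi(a)_j(y)|\le\varepsilon .$$
*Here $\kappa=\kappa(d,m,k)$ and $C=C(d,m,k,q,r,\theta)$. The integer $N$ and the grid depend only on these parameters and on $K,M,\varepsilon$.*

**Theorem 2.** *Suppose Assumptions 1–3 hold with $\theta>1/2$. For $n\ge2$, one can choose $N$ and the grids, without knowing $F_i$, $\mathcal A$ or $\gamma$, so that the estimator (2) satisfies*
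$$\mathcal E_{\rm gen}\le C'\Big(\frac{\log n}{n}\Big)^{\frac{2r}{2r+5\kappa}\cdot\frac{2s}{2s+d}}.$$
*The constant $C'$ depends only on $d,m,k,q,r,\theta,K,M,\sigma$.*

**Remark 1.** This bound includes both discretization errors and is uniform over all admissible equations. Its exponent tends to $1$ as $r\to\infty$. No exponent above $1$ is possible, since the class contains the equation $w=c$ with an unknown constant $c$.

**Remark 2.** Star-shapedness only provides a path from $a_*$ to $a$ whose jets can be computed from those of $a$. An autonomous evolution $w_t=\mathcal N(w)$, $w(0)=w_0$, always has such a path. Write it as $w_t=\lambda\mathcal N(w)$ with input $(\lambda,w_0)$, and follow the segments
$$(0,0)\to(0,w_0)\to(1,w_0).$$
The solutions are stationary on the first segment and equal $w(x,\lambda t)$ on the second. The proofs apply unchanged when Assumption 2 holds along these paths.

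The condition on $\theta$ cannot be relaxed under a standard complexity hypothesis.

**Theorem 3.** *Suppose some family of injective Boolean maps has polynomial-size circuits, while the inverses on their ranges do not. Then, for $d=m=3$, $k=1$ and every $r\ge2$, Theorem 1 is false at $\theta=1/2$. Already for $\varepsilon=1/4$, no bound on $N$ polynomial in $KM$ holds.*

Any injective one-way function secure against circuits satisfies this hypothesis.

#### Evolutions without an equation

Let $X=L^p(\mathbb T^d;\mathbb R^m)$ for $1\le p<\infty$, or the continuous functions for $p=\infty$. An *evolution* is a family of maps $S_{t,t'}:X\to X$, $0\le t\le t'\le1$, with
$$S_{t,t}=\mathrm{id},\qquad S_{t',t''}\circ S_{t,t'}=S_{t,t''}.$$
The target is now $\Psi=S_{0,1}$. Here $k\ge1$ is an integer and $s$ is real. The norm $C^s$ is the Hölder norm, with $s=1$ meaning Lipschitz.

**Assumption 4 (Stable local evolution).** For all $t<t'$ and $u,v\in X$:

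1. *Stability:* $\|S_{t,t'}u-S_{t,t'}v\|_p\le K\|u-v\|_p$.
2. *Locality of order $k$:* for every cube $Q$ of side $\ell=(t'-t)^{1/k}$,
$$\|S_{t,t'}u-S_{t,t'}v\|_{L^p(Q)}\le K\big\|(1+\operatorname{dist}(\cdot,Q)/\ell)^{-(k+d+2)}(u-v)\big\|_p .$$
3. *Regularity:* $\sup_t\|S_{0,t}a\|_{C^s}\le K$ for $\gamma$-almost every $a$.

Stability and finite speed of propagation imply locality of order one, with a larger $K$. To see this, replace $v$ by $u+\chi(v-u)$, where $\chi$ is a cutoff around the domain of dependence of $Q$. Nothing is assumed about the form of the law, or about its regularity in space and time.

**Theorem 4.** *Let $s>k$. There is one estimator with $\mathcal E_{\rm gen}\le Cn^{-\alpha}$ for all $(S,\gamma)$ and all noise satisfying Assumptions 3 and 4. Here $\alpha=\alpha(d,m,k,s)>0$, and $C$ depends also on $p,K,\sigma$.*

**Theorem 5.** *Let $s=k=1$, $d=m=3$, $p=\infty$, and let $K$ be a sufficiently large absolute constant. For all integers $j\ge1$ and $n\ge2$, every estimator has*
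$$\mathcal E_{\rm gen}\ge c_j(\log n)^{-2j-4}$$
*for some $(S,\gamma)$ satisfying Assumption 4. This holds without noise, with $\gamma$ supported in the unit ball of $C^j$, and with $S$ autonomous and of finite propagation speed.*

## 3 Complexity bounds for various PDEs

We check the hypotheses of Theorems 1 and 2 from classical a priori estimates.

**Lemma 1 (Loss of derivatives).** *Suppose Assumption 1 holds. Suppose also that, for some $\ell<r$ and $0<\vartheta\le1$, all pairs $(a,w)$ considered in Assumption 2 satisfy*
$$\|w-\Phi(a)\|_{L^1}\le K\max_i\|F_i(\cdot,J^ka,J^kw)\|_{C^\ell(\Gamma_i)}^{\vartheta}.$$
*Then Assumption 2 holds with $\theta=\vartheta(r-\ell)/(s+d)$ and with $K$ replaced by $C(KM)^C$.*

*Proof.* Each residual $g$ has $\|g\|_{C^r}\le CKM^r$, and $e=w-\Phi(a)$ has $\|e\|_{C^s}\le CM$. Apply the Gagliardo–Nirenberg inequalities
$$\|g\|_{C^\ell}\le C\|g\|_\infty^{1-\ell/r}\|g\|_{C^r}^{\ell/r},\qquad\|e\|_{C^k}\le C\|e\|_{L^1}^{r/(s+d)}\|e\|_{C^s}^{(k+d)/(s+d)}.\qquad\square$$

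For $\vartheta=1$ it suffices that $r>2\ell+k+d$. In the examples below, the estimates also apply to two exact solutions, which gives the continuity of $\Phi$.

### 3.1 Euler and Navier–Stokes equations

On $\mathbb T^{d-1}\times[0,1]$ consider
$$u_t+u\cdot\nabla u+\nabla p=\nu\Delta u,\qquad\operatorname{div}u=0,\qquad u(\cdot,0)=u_0,\qquad p(0,t)=0.$$
Let $\mathcal A$ contain all $a=(u_0,\nu)$, with $0\le\nu\le1$, for which both $a$ and the solution have $C^s$ norm at most $M$. This set is star-shaped, because $\lambda a$ has the solution $(\lambda u(x,\lambda t),\lambda^2p(x,\lambda t))$.

Suppose $(u',p')$ has residuals of $C^1$ norm at most $\varrho\le1$. Let $f$ be its momentum residual, and put $g=\operatorname{div}u'$ and $\pi=p'-p$. The field $z=u'-u-\nabla\Delta^{-1}g$ is divergence free and satisfies
$$z_t+u'\cdot\nabla z+z\cdot\nabla u+\nabla\pi-\nu\Delta z=O_{L^2}(\varrho).$$
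The energy estimate gives $\sup_t\|u'-u\|_{L^2}\le C\varrho$. Next,
$$\Delta\pi=\operatorname{div}(f+gu')-g_t+\nu\Delta g-\operatorname{div}\operatorname{div}(u'\otimes u'-u\otimes u).$$
Hence $\pi$ minus its spatial mean is $O(\varrho)$ in $L^2$. By interpolation it is $O(\varrho^{s/(s+d)})$ uniformly, and the condition at $x=0$ then controls the mean.

Lemma 1 applies with $\ell=1$ and $\vartheta=s/(s+d)$. Flows that stay bounded in $C^s$ are therefore learned at rate $n^{-1+O(1/r)}$, uniformly down to zero viscosity.

### 3.2 Hyperbolic, dispersive and parabolic systems

On the torus, consider
$$w_t=\mathcal Dw+\sum_jA_j(x,w)\partial_jw+b(x,w)$$
with smooth coefficients. Suppose one of the following holds:

- $\mathcal D=0$, and the $A_j$ have a smooth, uniformly positive symmetrizer along the solutions.
- The $A_j$ are symmetric, and $\mathcal D$ is a constant-coefficient differential operator with $\langle\mathcal Dz,z\rangle\le C\|z\|_{L^2}^2$.

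The energy estimate for a difference gives Lemma 1 with $\ell=0$ and $\vartheta=1$, uniformly in the parameter $\lambda$ of Remark 2. The theorems thus apply to any set of initial data whose solutions are bounded in $C^s$. Examples include the compressible Euler equations away from vacuum and the Korteweg–de Vries, cubic Schrödinger and Kuramoto–Sivashinsky equations.

### 3.3 Monge–Ampère equation

Consider $\log\det(I+\nabla^2w)-w=a$ on $\mathbb T^d$. Take a star-shaped set of inputs whose solutions are bounded in $C^s$, with $I+\nabla^2w$ uniformly positive. Evaluating the equation at the extrema of $w-\Phi(a)$ gives
$$\|w-\Phi(a)\|_\infty\le\operatorname{res}(a,w).$$
Lemma 1 applies with $\ell=0$ and $\vartheta=1$.

### 3.4 Conservation laws with shocks

The polynomial dependence on $KM$ allows singular limits. Consider $u_t+\operatorname{div}f(u)=\nu\Delta u$ on the torus, with $f$ smooth and data in a ball of $C^{2s+2}$. Rescaling $(x,t)$ by $\nu$ and using parabolic regularity gives $M\le C\nu^{-s}$. The $L^1$ contraction estimate and Lemma 1 give $K\le C\nu^{-C}$.

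The entropy solution is within $C\sqrt\nu$ in $L^1$ at time one [15]. Taking $\nu=\varepsilon^2$ yields networks of size $O(\varepsilon^{-C})$ that approximate the entropy solution operator within $O(\varepsilon)$ in $L^1$.

## 4 Limitations and discussions

The results remove the CoD caused by infinite-dimensional inputs. The exponent $\kappa$ still depends on the physical dimension, and we have not optimized it. As in [9], Theorem 2 concerns a global minimizer of the training loss and does not bound the cost of finding one.

Theorem 3 is conditional on its complexity hypothesis. The estimator of Theorem 4 is not a network, and we do not know whether Assumption 4 alone gives networks of polynomial size. Theorem 5 proves sharpness for $k=1$ and $p=\infty$. The other endpoint cases remain open.

## A Appendix: proofs of the main theorems

### A.1 Proof of Theorem 1

The symbols $\Lambda,\Lambda_1,\Lambda_2$ denote integers bounded by $C(KM)^C$. Step 3 fixes a power of two $\rho_0$, independent of $\varepsilon$, with $1/\rho_0\le\Lambda$. At the cost of a factor $\Lambda$ in $N$, assume that $\varepsilon\le\rho_0$ is a power of two. Put
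$$h=\big(\lceil\varepsilon^{-2/r}\rceil+s+2\big)^{-1},\qquad\text{so that}\qquad h^r\le\varepsilon^2,\quad h^{r-1}\le\varepsilon .$$

**Step 1: Splines.** Let $\mathbb S$ be the vector-valued $C^s$ tensor-product splines of degree $s+1$ and mesh $h$, periodic in the periodic variables. Let $\mathcal G$ be the grid of mesh $h/(s+1)$. Write $|v|_j$ for the largest absolute entry of $J^jv$ on $\mathcal G$. There is an integer $C_1=C_1(d,s)$ with the following properties.

- **(S1)** Each $u\in C^s$ has an approximant $u_h\in\mathbb S$ with $\|u_h\|_{C^s}\le C_1\|u\|_{C^s}$ and $\|u-u_h\|_{C^k}\le C_1h^r\|u\|_{C^s}$.
- **(S2)** For $v\in\mathbb S$ and $j\le s$, $\|v\|_{C^j}\le C_1|v|_j$.
- **(S3)** On each face $\Gamma$, $\|g\|_\infty\le C_1\big(\max_{\mathcal G\cap\Gamma}|g|+h^r\|g\|_{C^r}\big)$.
- **(S4)** Fixed linear combinations of the grid values of $a$ approximate $J^ka$ on $\mathcal G$ within $C_1h^r\|a\|_{C^s}$.

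Property (S1) is spline quasi-interpolation [21]. The others follow from Lagrange interpolation at the $(s+2)^d$ grid points of each closed cell, together with Taylor's theorem. Set $C_0=2C_1^2$, and let $E_{\mathcal X}$ sample on $\mathcal G$.

**Step 2: Rational data.** Each $F_i$ has at most $D=d+2m\binom{d+k}{k}$ arguments. Cover the region where the jets are bounded by $CM$ with a grid of mesh $h$. At each of its $O((M/h)^D)$ points, store the Taylor coefficients of $F_i$ through degree $r-1$, rounded to accuracy $\varepsilon^2$. This table evaluates $F_i$ within $CK\varepsilon^2$ and its gradient within $CK\varepsilon$.

Until Step 6, suppose we are given rationals $\tilde a(x)$ with $O(\log(\Lambda/\varepsilon))$ bits that approximate $J^ka(x)$ on $\mathcal G$ within $CM\varepsilon^2$.

**Step 3: One linear program halves the error.** Let $u=\Phi(a)$ and $\varepsilon\le\rho\le\rho_0$. Suppose $v\in\mathbb S$ satisfies $\|v-u\|_{C^k}\le\rho$.

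For $x\in\mathcal G\cap\Gamma_i$, let $f_{i,x}$ be the tabulated value of $F_i$ at $(x,\tilde a(x),J^kv(x))$. Let $g_{i,x}$ be the tabulated gradient in the last argument. Define
$$\ell_{i,x}(w)=f_{i,x}+g_{i,x}\cdot J^k(w-v)(x).$$
Whenever $|w-v|_k\le2\rho$, Taylor's theorem gives
$$|\ell_{i,x}(w)-F_i(x,J^ka,J^kw)|\le CK(M\varepsilon^2+\varepsilon\rho+\rho^2)\le\Lambda_1\rho^2. \tag{3}$$
By (S1), we may enlarge $\Lambda_1$ so that also $\operatorname{res}(a,u_h)\le\Lambda_1\rho^2$. Consider these linear inequalities in the B-spline coefficients of $w\in\mathbb S$:
$$|w|_s\le C_1\lceil M\rceil,\qquad|w-v|_k\le2\rho,\qquad|\ell_{i,x}(w)|\le2\Lambda_1\rho^2\ \text{ for all }i,x. \tag{4}$$

*The system is feasible.* If $\rho_0\le1/(C_1M)$, then $\|u_h-u\|_{C^k}\le\rho$. By (S1) and (3), $u_h$ satisfies (4).

*Every solution is accurate.* Let $w$ satisfy (4). By (S2),
$$\|w\|_{C^s}\le C_0M,\qquad\|w-u\|_{C^k}\le(2C_1+1)\rho .$$
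By (3), its residuals are at most $3\Lambda_1\rho^2$ on the grid. Their $C^r$ norms are at most $CKM^r$, so (S3) gives $\operatorname{res}(a,w)\le\Lambda_2\rho^2$.

Since $\theta>1/2$, we can choose $\rho_0\ge1/\Lambda$ so that also
$$(2C_1+1)\rho_0\le1/K,\qquad K\Lambda_2^\theta\rho_0^{2\theta-1}\le1/4.$$
Assumption 2 then yields
$$\|w-u\|_{C^k}\le K(\Lambda_2\rho^2)^\theta\le\rho/4 .$$

The coefficients of $w$ are $O(M)$ by stability of the B-spline basis. Rounding them to $O(\log(\Lambda/\varepsilon))$ bits changes $w$ by at most $\varepsilon/4$ in $C^k$. The rounded spline has error at most $\rho/2$. No bound on $\|v\|_{C^s}$ was used, so the step can be repeated.

**Step 4: Continuation.** Let $a^j=a_*+(j/T)(a-a_*)$ for $0\le j\le T$. For $a'$ on the segment from $a^j$ to $a^{j+1}$,
$$\operatorname{res}(a^j,\Phi(a'))\le CKM/T.$$
Choose $T\le\Lambda$ with $K(CKM/T)^\theta\le\rho_0/2$. Along this segment, $\|\Phi(a')-\Phi(a^j)\|_{C^k}$ is continuous and starts at zero. By Assumption 2 it never lies in $(\rho_0/2,1/K]$. It therefore stays at most $\rho_0/2$.

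Store rounded jets of $a_*$ and a rounded spline within $\rho_0/2$ of $\Phi(a_*)$, decreasing $\rho_0$ by a constant factor if needed. The jets of $a^j$ are approximated by convex combinations of those of $a_*$ and $a$.

A spline within $\rho_0/2$ of $\Phi(a^j)$ is within $\rho_0$ of $\Phi(a^{j+1})$, and Step 3 restores the error $\rho_0/2$. After $T$ steps we reach $a$. At most $\log_2(1/\varepsilon)$ further steps reduce the error to $\varepsilon$.

**Step 5: A Boolean circuit.** A solution of a feasible rational linear system can be found in time polynomial in its bit length [12]. The algorithm above therefore runs in time
$$\big(\Lambda h^{-D}\log(2/\varepsilon)\big)^c$$
for an absolute constant $c$. A time-bounded computation has a Boolean circuit of size polynomial in its time bound [17]. Hard-wiring the stored data gives a NAND circuit of size at most $\Lambda\varepsilon^{-\kappa/r}$, with $\kappa=O(D)$. It maps the bits of $\tilde a$ to the bits of the final spline coefficients.

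**Step 6: A ReLU network.** On bits, NAND equals $1-(b+b'-1)_+$. The value of the spline at $y$ is affine in the output bits. It remains to produce the input bits.

By (S4), one linear layer computes approximate jet values $z_1,\dots,z_{n_0}$, with $n_0=O(h^{-d})$. Put $P=2n_0+1$. For each $\iota\in\{0,\dots,P-1\}$ and each $i$, form
$$t=z_i/\varepsilon^2+R+\iota/P.$$
The integer $R$ is chosen so that always $0\le t<2^B$, with $B=O(\log(\Lambda/\varepsilon))$. For $j=B-1,\dots,0$, compute
$$b_j=\min\{1,(P(t-2^j)+1)_+\},\qquad t\leftarrow t-2^jb_j .$$
These ReLU operations return the binary digits of $\lfloor t\rfloor$, unless the fractional part of $t$ lies in $(1-1/P,1)$. The digits determine $z_i$ within $\varepsilon^2$.

Each coordinate $i$ spoils at most one shift $\iota$. Run a copy of the circuit for every shift. At least $n_0+1$ of the $2n_0+1$ outputs are within $\varepsilon$ of the target, so their median is too. A sorting network of minima and maxima computes the median with ReLU units.

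Arranging the units in layers and carrying values forward increases the size polynomially. All weights are at most $(\Lambda/\varepsilon)^C$, which is at most $2^N$ after enlarging the constants. $\square$

### A.2 Proof of Theorem 2

We use the following bound [10, Theorem 11.5]. Suppose scalar responses are bounded by $B\ge1$ and have regression function $g$. The least squares estimator over a class $\mathcal F$ of pseudo-dimension $V$, truncated at $B$, satisfies
$$\mathbb E\|\widehat g-g\|_{L^2}^2\le2\inf_{f\in\mathcal F}\|f-g\|_{L^2}^2+C_B\frac{(V+1)\log n}{n}. \tag{5}$$
ReLU networks with $U$ parameters and $L$ layers have pseudo-dimension $O(UL\log U)$ [4]. For depth, width and input dimension at most $N$, this is $O(N^5)$. Composing with the fixed encoder does not increase it.

Take $N$ and $E_{\mathcal X}$ from Theorem 1. Divide the output face into cells of side $H$, and interpolate with degree $s+1$ on each cell.

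Problem (2) separates over the $d_{\mathcal Y}=O(H^{-d})$ output nodes. By Assumption 3, the regression function at a node $y$ is $a\mapsto\Psi(a)(y)$. The network of Theorem 1, clipped to $[-M,M]$, approximates it within $\varepsilon$.

Interpolation has error $O(H^s)$ and is uniformly bounded from $\ell^\infty$ to $L^\infty$. Bound the largest squared nodal error by the sum over the nodes. Then (5) gives
$$\mathcal E_{\rm gen}\le C'H^{2s}+C'H^{-d}\Big(\varepsilon^2+\varepsilon^{-5\kappa/r}\frac{\log n}{n}\Big).$$
Choose $\varepsilon=(\log n/n)^{r/(2r+5\kappa)}$ and $1/H=\lceil\varepsilon^{-2/(2s+d)}\rceil$. $\square$

### A.3 Proof of Theorem 3

**The problem.** Take a NAND circuit with $W$ wires that computes one of the injective maps. Divide $[0,1]$ into $W$ equal intervals $I_i$ with centers $c_i$. Put
$$\phi(x)=\sin^{2s}(\pi Wx),\qquad\phi_i=\phi\mathbf 1_{I_i}\in C^s .$$
Let $z\in\{0,1\}^W$ be the wire values of a run of the circuit, and let $\tau\in[0,1]$. On $[0,1]^3$ define
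$$a=\Big(\tau,\ \tau\sum_{i\text{ output}}z_i\phi_i(x_1)\Big),\qquad\Phi(a)_\nu=\tau\sum_iz_i\phi_i(x_\nu),\quad\nu=1,2,3.$$
These inputs form a set that is star-shaped about zero. Injectivity makes $\Phi$ well defined. Inputs from different runs are at distance at least $\max(\tau,\tau')/2$, so $\Phi$ is continuous.

Impose everywhere
$$\partial_\mu w_\nu=0\quad(\mu\ne\nu),\qquad\sin(\pi Wx_\nu)\,\partial_\nu w_\nu=2s\pi W\cos(\pi Wx_\nu)\,w_\nu. \tag{6}$$
With $\hat w_\nu=w_\nu/\phi(x_\nu)$, impose also:

- $\hat w_1=\hat w_2=\hat w_3$ and $\hat w_1(\hat w_1-a_1)=0$ near each $(c_i,c_i,c_i)$;
- $w_1=a_2$ near $(c_i,c_i,c_i)$ for each output wire $i$;
- $a_1\hat w_3=a_1^2-\hat w_1\hat w_2$ near $(c_i,c_j,c_l)$ for each gate $z_l=\operatorname{NAND}(z_i,z_j)$.

To impose a condition near these points, multiply it by a sum of disjoint smooth bumps. Each bump equals one at its center and is supported where all $\phi(x_\nu)\ge1/2$. This gives a fixed number of equations, which $\Phi(a)$ solves. After a cutoff in the jets, Assumption 1 holds with $K,M\le CW^C$.

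**Stability.** Let $w$ be as in Assumption 2, with residual $\varrho$. We may assume $\varrho\le1$. Restrict $w_\nu$ to the $\nu$th axis and let $b_i^\nu$ be its value at $c_i$. On $I_i$, (6) gives
$$|(w_\nu/\phi)'|\le\varrho\,|\sin(\pi Wx)|^{-2s-1}.$$
Integrate from $c_i$, multiply by $\phi$, and use the first equation in (6) to leave the axis. This yields
$$\Big\|w_\nu-\sum_ib_i^\nu\phi_i(x_\nu)\Big\|_\infty\le C\varrho .$$
Interpolation with the $C^2$ bound makes this difference at most $CW^C\sqrt\varrho$ in $C^1$. The numbers $b_i^\nu$ satisfy the algebraic conditions up to $C\varrho$. In particular, $|b_i^\nu(b_i^\nu-\tau)|\le C\varrho$.

Fix a large constant $A$. If $\tau^2\le A\varrho$, then $b_i^\nu$ and $\tau z_i$ are both $O(\sqrt\varrho)$.

If $\tau^2>A\varrho$, each $b_i^\nu$ is within $C\varrho/\tau\le\tau/100$ of $0$ or $\tau$. The corresponding bits agree across $\nu$, satisfy every gate, and have the prescribed outputs. By injectivity they equal $z$.

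In both cases $|b_i^\nu-\tau z_i|\le C\sqrt\varrho$. So Assumption 2 holds with $\theta=1/2$ and $K\le CW^C$.

**Inversion.** Suppose the networks in Theorem 1 existed with $N\le CW^C$ and $\varepsilon=1/4$. For $\tau=1$, the vector $E_{\mathcal X}a$ is affine in the circuit's output bits, and $\Phi(a)_1(c_i,0,0)=z_i$.

The weights are bounded by $2^N$, so arithmetic with polynomially many bits evaluates each network within $1/8$. Thresholding at $1/2$ recovers every input wire. This gives polynomial-size circuits for the inverses, a contradiction. $\square$

### A.4 Proof of Theorem 4

We may assume $k<s<k+1$. Let $1/\ell$ be a large integer. Divide $\mathbb T^d$ into cubes $Q$ of side $\ell$ with centers $x_Q$, and put $t_i=i\ell^k$.

**Test functions.** Fix a cutoff $\chi$ that equals one near zero and is supported in $(-1/2,1/2)^d$. Let $\mathcal P_Q$ consist of the functions $(\chi P)(\cdot-x_Q)$, where $P$ is a vector polynomial of degree at most $k$ with coefficients in $\ell^s\mathbb Z\cap[-K-1,K+1]$. Then $|\mathcal P_Q|\le C\ell^{-c}$, with $c=c(d,m,k,s)$.

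If $\|u\|_{C^s}\le K$, rounding its Taylor polynomial gives $\pi_Qu\in\mathcal P_Q$ with
$$|u-\pi_Qu|\le C\ell^s(1+\operatorname{dist}(\cdot,Q)/\ell)^s .$$
The function $(1+\operatorname{dist}(\cdot,Q)/\ell)^{-d-1}$ has $L^p$ norm $O(\ell^{d/p})$. Hence every evolution $S'$ that satisfies the locality condition obeys
$$\|S'_{t_i,t_{i+1}}u-S'_{t_i,t_{i+1}}\pi_Qu\|_{L^p(Q)}\le C\ell^{s+d/p}. \tag{7}$$

**A finite list of evolutions.** Fix a large constant $C_2$. Define the *type* of $S$ as the set of quadruples $(i,Q,P,P')$, with $P,P'\in\mathcal P_Q$, such that
$$\|S_{t_i,t_{i+1}}P-P'\|_{L^p(Q)}\le C_2\ell^{s+d/p}.$$
After enlarging $c$, there are at most $\exp(C\ell^{-c})$ types. Choose one representative of each type that occurs among stable local evolutions.

Let $S'$ represent the type of the true evolution $S$. Take an input $a$ with a regular trajectory, and put $u_i=S_{0,t_i}a$. By (7) applied to $S$, every quadruple $(i,Q,\pi_Qu_i,\pi_Qu_{i+1})$ belongs to the common type. By (7) applied to $S'$,
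$$\|S'_{t_i,t_{i+1}}u_i-u_{i+1}\|_{L^p(Q)}\le C\ell^{s+d/p}.$$
Combining the cubes bounds the full norm by $C\ell^s$. Telescoping and the stability of $S'$ give
$$\|S'_{0,1}a-S_{0,1}a\|_p\le\sum_i\big\|S'_{t_{i+1},1}S'_{t_i,t_{i+1}}u_i-S'_{t_{i+1},1}u_{i+1}\big\|_p\le C\ell^{s-k}. \tag{8}$$
No regularity of $S'$ was used, so the list does not depend on $\gamma$.

**Estimation.** Divide the torus into cells of side $H$. Estimate each cell average of each output component by least squares over the corresponding averages of the representatives, and truncate as in (5).

This finite class has pseudo-dimension at most $C\ell^{-c}$. By (8), its approximation error is at most $CH^{-d}\ell^{s-k}$. The true output is Lipschitz, so (5) shows that the resulting piecewise constant estimator satisfies
$$\mathcal E_{\rm gen}\le CH^2+CH^{-d}\Big(H^{-2d}\ell^{2(s-k)}+\ell^{-c}\frac{\log n}{n}\Big).$$
Take $\ell\asymp n^{-1/(2c)}$, and let $1/H$ be a sufficiently small positive power of $n$. $\square$

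### A.5 Proof of Theorem 5

The evolution below focuses a wave that carries $B$ bits. It compares one bit with the position $x$ at each spatial scale, and then consults an arbitrary table of $2^B$ values. Damping makes the influence of a perturbation decay like $1/t$, so the total amplification is only polynomial in $B$.

We work on the torus $[-10,10)^3$ with points $X=(x,y,z)$, for $0\le t\le2$. Rescaling to the unit torus and unit time changes only constants.

**Coefficients.** Let $B\ge2$ and $\eta=4^{-B}$. Choose a smooth $\omega\ge\eta/2$ with $0\le\omega'\le1$, constant for $y\le0$ and equal to $y$ for $y\ge\eta$. For $|y|\le4$ put
$$\tau(y)=-\log_4\omega(y),\qquad\xi(y,z)=\frac{Bz}{\omega(y)}+\tau(y).$$
Let $\alpha(y)\ge0$ be smooth and periodic, with $\alpha=\omega'/\omega$ for $|y|\le4$. Let $\beta(y,z)$ be smooth and periodic, with $|\beta|\le3$ and
$$\beta=-\omega'\Big(\frac z\omega+\frac1{B\ln4}\Big)\qquad\text{for }|y|\le4,\ |z|\le2\omega(y).$$
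In this region $-\xi_y+\beta\xi_z=0$. The region contains every point with $|y|\le4$ and $0\le\xi\le B$.

Fix $\varphi\in C_c^\infty(0,1)$ with $\int\varphi^2=1$. Fix a smooth $1$-periodic $g$ that equals $1$ on $[0,1/4]$ and $-1$ on $[1/2,3/4]$. For $b\in\{\pm1\}^B$ define
$$P_b(\xi)=\sum_{i=1}^Bb_i\,\varphi(\xi-i+1),\qquad D(x,y)=\sum_{i=1}^Bg(4^{i-1}x)\,\varphi(\tau(y)-i+1),$$
$$W_b(X)=\int_y^1\frac{P_b(\xi(y',z))\,D(x,y')}{\omega(y')\ln4}\,dy' .$$
The function $D$ vanishes outside $\eta<y<1$, and $|D|\le C$, $|D_x|\le C/y$. It follows that
$$|W_b|\le CB,\qquad|\nabla W_b|\le CB/\omega. \tag{9}$$

For $c\in\{\pm1\}^B$ let $x_c=\sum_i(1-c_i)4^{-i}$ and $X_c=(x_c,\eta,0)$. Then $g(4^{i-1}x_c)=c_i$. Changing variables to $\tau$ gives
$$W_b(X_c)=\sum_ib_ic_i .$$
This equals $B$ if $b=c$, and is at most $B-2$ otherwise. Choose smooth bumps $H_c$ with values in $[0,1]$, disjoint supports and $H_c(X_c)=1$. Make the support of $H_c$ so small that on it $\eta/2\le y\le2\eta$ and $W_b\le B-1$ for every $b\ne c$.

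**The evolution.** Put $\mu=\mu_jB^{-j}$, with $\mu_j>0$ small. Put $\lambda=\mu/B^2$ and $\psi(v)=\min\{1,v_+\}$. For an arbitrary table $G:\{\pm1\}^B\to\{0,1\}$, consider
$$\begin{aligned}
(\partial_t-\partial_y+\beta\partial_z+\alpha)u_1&=0,\\
(\partial_t-\partial_y+\alpha)u_2&=\frac{D\,u_1}{B\omega\ln4},\\
\partial_tu_3-|\nabla u_3|&=f:=\lambda\sum_cG(c)H_c\,\psi\Big(\frac{Bu_2}{\mu\omega}-B+1\Big).
\end{aligned}$$
Solve the first two equations along characteristics. Define the third component by
$$u_3(t,X)=\sup\Big\{u_3(0,Y(0))+\int_0^tf(t',Y(t'))\,dt'\ :\ |\dot Y|\le1,\ Y(t)=X\Big\}. \tag{10}$$
Concatenation of paths shows that this is an autonomous evolution on continuous functions. Its propagation speed is at most $4$.

**Stability.** Take any two initial states at distance $\delta$, and let $e_1,e_2,e_3$ be the differences of the components. Since $\alpha\ge0$ and $\int|D|/(B\omega)\,dy\le C$, we have $|e_1|\le\delta$ and $|e_2|\le C\delta$ everywhere.

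For $0\le y\le1$, the damping factor along a characteristic is $\omega(y)/\omega(y+t)$. Hence $|e_1|\le\delta\,\omega(y)/\omega(y+t)$. Since $y+t$ is constant along characteristics, Duhamel's formula gives
$$|e_2|\le\delta\frac{\omega(y)}{\omega(y+t)}\Big(1+\int\frac{|D|}{B\omega\ln4}\,dy'\Big)\le C\delta\frac{\omega(y)}{\omega(y+t)} .$$
On the supports of the $H_c$ we have $\omega(y+t)\ge\eta/2+t$. By (10),
$$\|e_3\|_\infty\le\delta+\frac{C\lambda B\delta}{\mu}\int_0^2\frac{dt}{\eta/2+t}\le C\delta .$$
The evolution is thus stable with an absolute constant. Finite propagation speed gives locality of order one.

**Regular trajectories.** Fix $\chi\in C_c^\infty(1,2)$ with values in $[0,1]$ and $\chi=1$ on $[5/4,7/4]$. Take the inputs
$$a_b=\big(\mu\,\omega\,\chi(y)P_b(\xi),\,0,\,0\big).$$
They are supported where $\omega\ge1$, so their $C^j$ norms are at most $C_j\mu B^j\le1$. Direct substitution gives
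$$u_1=\mu\,\omega\,\chi(y+t)P_b(\xi),\qquad u_2=\frac\mu B\,\omega\,\chi(y+t)W_b .$$
On the support of $u_1$ we have $|\nabla\xi|\le CB/\omega$. Together with (9), this bounds the Lipschitz norms of $u_1$ and $u_2$ by $C\mu B\le C$.

By the choice of the bumps, the source reduces to
$$f=\lambda G(b)H_b\,\psi\big(\chi(y+t)W_b-B+1\big). \tag{11}$$
It takes values in $[0,\lambda]$ and is $C\lambda B$-Lipschitz in time. Shifting paths in (10) shows that $u_3$ is also $C\lambda B$-Lipschitz in time. Appending a straight segment to a path gives
$$u_3(t,X')\ge u_3\big((t-|X-X'|)_+,X\big).$$
So $u_3$ is $C\lambda B$-Lipschitz in space, and Assumption 4 holds with $s=1$.

**The lower bound.** By (11), the output for $a_b$ depends on the table only through $G(b)$. If $G(b)=0$, then $u_3\equiv0$. If $G(b)=1$, the constant path at $X_b$ gives $u_3(2,X_b)\ge\lambda/2$.

Take $B=\lceil\log_2n\rceil+1$, let $\gamma$ be uniform on the $a_b$, and draw the entries of $G$ as independent fair bits. With probability at least $1/2$, a test input $a_b$ is absent from the training sample. In that event $G(b)$ is independent of the data, and any prediction has expected squared error at least $(\lambda/4)^2$. Some table therefore has
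$$\mathcal E_{\rm gen}\ge\lambda^2/32\ge c_j(\log n)^{-2j-4}.\qquad\square$$
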